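# Nearly Tight Bounds on Edge Evaluations for Lazy Shortest Path Search via Certificate Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of the Lazy Shortest Path algorithm depends on its edge selector, and we ask how much any selector can save. We consider simple graphs with $n$ vertices and admissible weight estimates, on which $k$ well-chosen evaluations would certify the answer. For $2\le k\le n^2/16$, we show that every algorithm, lazy or not, can be forced to make $\Omega(n\sqrt k)$ evaluations. The seven selectors of Dellin and Srinivasa are far from this limit. On one directed acyclic graph with $k\le4$, each makes $\Omega(n^2)$ evaluations, including Partition at every fixed temperature and WeightSamp with exact scores under a uniform independent collision model. We then show that a simple restriction on the selector attains the limit. It is within a constant factor on acyclic graphs, and on undirected graphs whose estimates have bounded ratio. It is within a polylogarithmic factor on directed graphs whose finite weights have polynomially bounded ratio.

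## Introduction

In roadmap motion planning, learning the weight of an edge requires collision checking, which often costs far more than the graph search. Dellin and Srinivasa (2016) proposed the Lazy Shortest Path (LazySP) algorithm for this setting. It repeatedly finds the path that currently looks shortest, and lets an *edge selector* decide what to evaluate. They studied five simple selectors and introduced two more, WeightSamp and Partition, which tended to evaluate the fewest edges in their experiments.

Several guarantees have been proved since. The Forward selector is optimal among algorithms that grow one tree from the start (Mandalika, Salzman, and Srinivasa 2018). It makes $O(n/p)$ evaluations when edges are valid independently with probability $p$ (Haghtalab et al. 2018). Haghtalab et al. also show that a *clairvoyant* selector, which knows the true weights and need only certify the answer, is optimal on every instance. Bhardwaj et al. (2021) train selectors to imitate such an oracle.

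These results do not say how close a real selector can come to the oracle. We therefore study the following question:

> If $k$ evaluations suffice to certify a shortest path, how many are needed to find and certify it?

The best general answer we know of is $O(nk)$. It follows by evaluating each candidate path in full and applying the witness set argument of Bruce et al. (2005). This bound is trivial once $k\ge n$.

Our results are summarized in Table 1. First, we prove a lower bound of $\Omega(n\sqrt k)$ for all algorithms. Second, we construct one instance on which all seven selectors evaluate a constant fraction of a dense graph, although four evaluations suffice. Third, we give a selector, Commit, that nearly matches the lower bound. Its analysis rests on a bound for the union of shortest paths under increasing weights, which is our main technical result.

| Algorithm | Instances | Evaluations | Result |
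|---|---|---|---|
| Any | Acyclic or undirected, unit estimates, $2\le k\le n^2/16$ | $\Omega(n\sqrt k)$ | Theorem 1 |
| The seven selectors | Acyclic, $k\le4$ | $\Omega(n^2)$ | Theorem 2 |
| Commit | Acyclic | $O(n\sqrt k)$ | Theorem 3(a) |
| Commit | Undirected, estimates in $[1,W]$ | $O(n\sqrt k\,\log 2W)$ | Theorem 3(b) |
| Commit | Directed, finite estimates and weights in $[1,W]$ | $O(n\sqrt k\,\log^{3/2}n\,\log nW)$ | Theorem 3(c) |

*Table 1: Worst-case bounds for simple graphs with admissible estimates.*

## Lazy Search and Certificates

### Problem Definition

Let $G=(V,E)$ be a directed or undirected graph with $n\ge2$ vertices, a start $s$ and a goal $t$. The graph is simple, meaning that it has no loops or parallel edges. Opposite directed edges are allowed. By *acyclic* we mean directed and acyclic. Paths do not repeat vertices, and $\mathrm{len}(P,w)$ is the total weight of a path $P$ under $w$.

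The true weights $w:E\to[0,\infty]$ are hidden. The algorithm knows $G$ and an admissible estimate $w_{\rm est}$, so that $0\le w_{\rm est}\le w$. Evaluating an edge reveals its true weight. An edge of infinite weight is *blocked*.

For $C\subseteq E$, let $w_C$ equal $w$ on $C$ and $w_{\rm est}$ elsewhere. We call $C$ a *certificate* if every shortest $s$–$t$ path under $w_C$ that has finite length is contained in $C$. The *certificate size* of an instance is the size of its smallest certificate.

### The Algorithm

LazySP maintains the set $E_{\rm eval}$ of evaluated edges and the weights $w_{\rm lazy}=w_{E_{\rm eval}}$. Each iteration computes a *candidate*, which is a shortest $s$–$t$ path under $w_{\rm lazy}$. The algorithm stops if the candidate is fully evaluated or has infinite length. Otherwise it evaluates the edges returned by the selector. Our results hold however ties are broken.

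In the absence of ties, the certificate size is the least number of evaluations after which this stopping test can succeed, so it is the cost of the clairvoyant selector. When there are ties, our definition also requires the certificate to deal with the tied paths. Some such convention is needed, since otherwise one valid three-edge path could be hidden among $\Omega(n^2)$ blocked paths of the same estimated length.

### A Limit on All Algorithms

Our constructions use one gadget. A *block* of width $a$ from $x$ to $y$ has two new sets $A$ and $B$ of $a$ vertices each. It has *access edges* from $x$ to every vertex of $A$ and from every vertex of $B$ to $y$. Its *wall* consists of all $a^2$ edges from $A$ to $B$.

Place about $n/a$ blocks in series. If one wall is entirely blocked, its $a^2$ edges certify that the chain is impassable. But each of the other walls may have a single hidden door, and recognizing such a wall takes about $a^2$ evaluations.

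**Theorem 1 (Lower bound).** *Let $2\le k\le n^2/16$. There is a graph with at most $n$ vertices and unit estimates, and a distribution over true weights in $[1,n]\cup\{\infty\}$, with the following properties. Every instance in the distribution has a finite path and certificate size at most $k$. Any randomized algorithm that returns a shortest path with probability at least $2/3$ for every $w\ge w_{\rm est}$ makes at least $n\sqrt k/1600$ evaluations in expectation on this distribution. The graph may be taken to be acyclic or undirected.*

The algorithm may evaluate edges off the candidate and may know the distribution. The bound therefore also covers the optimal POMDP selector contemplated by Dellin and Srinivasa. All proofs are given in the appendix.

## A Hard Instance for Existing Selectors

### The Selectors

**Simple selectors.** Forward and Reverse take the first and the last unevaluated edge of the candidate, and Alternate switches between them. Expand takes all edges leaving the tail of the edge that Forward would take. Bisection takes the unevaluated edge farthest along the candidate from any evaluated edge. We count the two ends of the path as evaluated, so on a fresh path Bisection takes the middle edge.

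**Path distribution selectors.** The other two selectors take the unevaluated candidate edge with the largest score $p(e)$, the probability that $e$ lies on a random path. For Partition, the probability of a path $P$ is proportional to $\exp(-\beta\,\mathrm{len}(P,w_{\rm lazy}))$. Our graph is acyclic, so it makes no difference whether this distribution also includes walks.

For WeightSamp, the random path is the shortest path under randomly drawn weights. We use the model from the original roadmap experiments: each unevaluated edge independently keeps its estimate with probability $\pi$ and is otherwise blocked. Draws with no finite path are discarded. We take the scores to be exact, which is the limit of many samples.

### The Instance

Let $a\ge1$ and $b=a^2$. The graph consists of two branches and a direct edge, all directed from $s$ to $t$ (Figure 1).

```
Branch I    s --[Y]--> y --+-- five-edge route, first edge f' --+--> t
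                           +----------------- f ----------------+

Branch II   s --[X1]--> x1 --+--- g ---+--> x2 --[X2]--> x3 --(four edges)--> t
                             +---[D]---+

Direct      s ---------------------- e0 ----------------------> t
```

*Figure 1: The blocks $Y$, $X_1$ and $X_2$ have width $a$, and the block $D$ has width $2a$. There are $n=10a+13$ vertices.*

Every edge has estimate $b$, with these exceptions:

- The wall edges of $Y$ have the distinct estimates $b,\,b+2,\dots,b+2(b-1)$.
- The wall edges of $D$ have estimate $b+2$.
- The edges $f$, $g$ and $e_0$ have estimates $5b+1$, $3b$ and $13b+1$.

The edges $f$, $f'$ and $g$ are blocked, as are the walls of $Y$, $X_1$ and $X_2$. Every other edge has true weight equal to its estimate. All finite weights are within a factor of 14 of one another.

**Theorem 2 (Existing selectors).** *This instance has certificate size at most 4. LazySP evaluates at least $(n-13)^2/100$ of its edges with each of Expand, Forward, Reverse, Alternate and Bisection. The same holds for Partition with any fixed $\beta>0$, and for WeightSamp with exact scores and any $\pi\in(0,1)$.*

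The two branches cover the two regimes of Partition. For small $\beta$, the many slightly longer paths through $D$ draw probability away from $g$. For large $\beta$, the nearly equal routes from $y$ to $t$ share their probability, while the best remaining wall edge of $Y$ stands out.

## A Selector That Meets the Bound

### The Commit Selector

In the instance above, a useful edge appears on one candidate after another, and is always passed over in favor of an edge that has just appeared. Algorithm 1 prevents this. It keeps a set $M$ of *marked* edges, and marks new ones only when the candidate has no marked edge left to evaluate.

**Algorithm 1: The Commit selector** ($M$ is initially empty)

```
function SelectCommit(G, P)
    if P has no unevaluated edge in M then
        M ← M ∪ P
    return any one unevaluated edge of P ∩ M
```

The choice in the last line is free. It can be made by position on the path, by the Partition score, or by a learned rule.

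**Theorem 3 (Upper bound).** *On an instance with certificate size $k$, and for any choices in the last line, LazySP with Commit evaluates at most*

*(a) $3n\sqrt k$ edges if $G$ is acyclic;*

*(b) $3n\sqrt k\,\log_2(2W)$ edges if $G$ is undirected and all estimates lie in $[1,W]$;*

*(c) $O(n\sqrt k\,\log^{3/2}n\,\log(nW))$ edges if $G$ is directed and all finite estimates and true weights lie in $[1,W]$.*

*On the instance of Theorem 2, it evaluates at most 28 edges.*

Commit does not need to know $k$ or $W$. Parts (a) and (b) allow arbitrary true weights $w\ge w_{\rm est}$.

### Shortest Paths under Increasing Weights

The witness set argument shows that Commit marks at most $k$ paths. The difficulty is to show that these paths together have far fewer than $nk$ edges.

Two related bounds are known. An acyclic integral flow of value $k$ in a simple graph uses $O(n\sqrt k)$ edges (Karger and Levine 1998), which is essentially the count needed for part (a). Also, $k$ consistently chosen shortest paths under one *fixed* weight function have $O(n\sqrt k)$ edges in total (Coppersmith and Elkin 2006). Neither bound applies to LazySP in general. Its candidates may form cycles, and because the weights change, two candidates may separate and rejoin many times. We show that it is enough for the weights to change in one direction.

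**Theorem 4 (Union of shortest paths).** *Let $w_1\le\dots\le w_k$ be weight functions with values in $[1,W]\cup\{\infty\}$ on a simple directed graph with $n\ge2$ vertices. For each $i$, let $P_i$ be a finite shortest path under $w_i$ between any two vertices. Then*
$$|P_1\cup\dots\cup P_k|=O\big(n\sqrt k\,\log^{3/2}n\,\log(nW)\big).$$

Like Coppersmith and Elkin, we count pairs of edges that branch at a vertex. We charge each pair according to which of its two heads first loses its short route to the other.

To make these charges local, we use the random clustering of Calinescu, Karloff, and Rabani (2005), with the volume estimate of Mendel and Naor (2007) and the counting of successive minima used by Cohen (1997). The view of a changing directed graph as nearly acyclic at each distance scale also underlies the algorithm of Bernstein, Probst Gutenberg, and Wulff-Nilsen (2020).

### Comparison with the Clairvoyant Selector

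The random graph experiments of Dellin and Srinivasa use unit estimates and true weights in $[1,2]\cup\{\infty\}$. For these weights, we can determine the best possible ratio to the certificate size.

**Theorem 5 (Competitive ratio).** *Consider undirected instances with at most $n$ vertices, unit estimates, true weights in $[1,2]\cup\{\infty\}$, and a finite $s$–$t$ path. Commit makes at most $3n^{2/3}k$ evaluations, where $k$ is the certificate size. Every algorithm that is correct with probability at least $2/3$ on each such instance makes $\Omega(n^{2/3}k)$ expected evaluations on one of them.*

## Discussion

In the settings of Theorem 3 with polynomially bounded $W$, no algorithm improves on Commit by more than a polylogarithmic factor, when cost is measured as a worst-case function of $n$ and $k$. We make no claim about typical running times, and Theorem 2 does not conflict with the observed advantage of Partition. We also have not treated inflated estimates.

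**Density.** Our upper bounds improve on the trivial bound $|E|$ when the average degree is well above $\sqrt k$, so they are informative on dense roadmaps. They depend on the graph being simple. If each block in Theorem 1 is replaced by $k-1$ parallel edges, the same proof gives $\Omega(nk)$.

**The range of weights.** Theorem 4 needs some dependence on $W$. For even $n$, the complete graph decomposes into $n/2$ Hamiltonian paths. Direct each path from one end to the other, give the edges of the $i$th path weight $n^i$, and let $w_i$ block all earlier paths. The $i$th path is then shortest under $w_i$, and the first $k$ paths have $k(n-1)$ edges. We do not know whether some other algorithm achieves $n\sqrt k\,\mathrm{polylog}\,n$ evaluations for all weights.

**Other work on path discovery.** Szepesvári (2004) studied the problem of minimizing edge queries under the name shortest path discovery. Thraves Caro, Doncel, and Brun (2020) also compare the number of queries with the smallest certificate. They obtain a ratio below 2 on complete graphs whose weights are known only to be positive. Theorem 5 shows that with general graphs and informative estimates, the best ratio is polynomial in $n$.

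## Appendix: Proofs

### The Lower Bound

**Proof of Theorem 1.** Join $s$ to $t$ by $L$ blocks of width $a$ in series, and also by one *bypass* edge of true weight $3L+1$. The edges may be undirected or directed toward $t$. All estimates are 1, and access edges have true weight 1.

In each wall, independently choose a uniformly random edge as its *door*. Let $w^{(0)}$ give the doors weight 1 and block all other wall edges. The chain then contains a path of length $3L$, so the bypass is not a shortest path. Let $w^{(j)}$ be obtained from $w^{(0)}$ by also blocking door $j$. Under $w^{(j)}$, the bypass is the only finite path, and wall $j$ together with the bypass is a certificate of size $a^2+1$.

Our distribution is that of $w^{(J)}$, with $J$ independent and uniform in $\{1,\dots,L\}$. Let $Q$ be the algorithm's expected number of evaluations on it. We claim that
$$Q\ge a^2L/100.\tag{1}$$

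Consider the run on $w^{(0)}$, cut off after $T=\lfloor10Q\rfloor$ evaluations. Let $T_j$ be the number of edges of wall $j$ that it evaluates. Fix the algorithm's random choices and all doors except door $j$. Let $q$ be the number of edges of wall $j$ that the truncated run would evaluate if each were reported blocked. List these edges in order, followed by the rest of the wall.

The position $Z$ of the door in this list is uniform in $\{1,\dots,a^2\}$. The door is therefore found with probability $q/a^2$. Also $T_j\ge\min(Z,q)\ge qZ/a^2$, and the last quantity has mean at least $q/2$. Averaging over what was fixed gives
$$\Pr[\text{door } j\text{ is found}]\le 2\,\mathbb E[T_j]/a^2.$$
Since $\sum_jT_j\le T$, the truncated run finds door $J$ with probability at most $2T/(a^2L)$.

By Markov's inequality, the run on $w^{(J)}$ returns the bypass within $T$ evaluations with probability at least $2/3-1/10$. With the same random choices, the runs on $w^{(0)}$ and $w^{(J)}$ coincide until door $J$ is evaluated. The run on $w^{(0)}$ therefore returns the bypass with probability at least
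$$\frac23-\frac1{10}-\frac{20Q}{a^2L}.$$
This answer is wrong, so its probability is at most $1/3$. Hence $Q\ge7a^2L/600$, which proves (1).

Now set $a=\lfloor\sqrt{k-1}\rfloor$ and $L=\lfloor n/(4a)\rfloor$. Then $a^2+1\le k$ and $\sqrt k/2\le a\le n/4$, so $L\ge n/(8a)$. The number of vertices is $(2a+1)L+1\le4aL\le n$, and in particular $3L+1\le n$. By (1), $Q\ge an/800\ge n\sqrt k/1600$. ∎

### Existing Selectors

**Proof of Theorem 2.** Under the estimates, paths in branch I have length at most $10b-1$. Paths through $g$ have length $13b$, the direct edge has length $13b+1$, and paths through $D$ have length $13b+2$. Thus $\{f,f',g,e_0\}$ is a certificate, and no candidate ever uses $D$.

The only path of finite true length is $e_0$. Before returning it, LazySP must evaluate a blocked edge on every path of smaller estimated length. This gives two facts.

1. If $g$ is never evaluated, then the whole wall of $X_1$ or of $X_2$ is evaluated.
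2. If $f'$ is never evaluated, then the whole wall of $Y$ is evaluated.

In either case there are at least $b=(n-13)^2/100$ evaluations. Note also that every wall edge on a candidate is unevaluated, because these three walls are blocked.

*Forward, Reverse, Alternate and Expand.* A candidate through $g$ has an unevaluated wall edge on each side of $g$. So $g$ is never its first or last unevaluated edge, and $x_1$ is never the tail of its first unevaluated edge. Fact 1 applies.

*Bisection.* A candidate through $g$ has eleven edges, and the sixth lies in the wall of $X_2$. Suppose that all edges evaluated so far in branch II lie in this wall. Then the candidate has no evaluated edge, and Bisection takes the sixth. By induction, $g$ is never evaluated, and fact 1 applies.

*Partition.* Write $\xi=e^{-\beta}$. Conditioning the random path on lying in the candidate's branch multiplies all scores on the candidate by the same positive factor, so we may compare conditional scores. Under this conditioning, the choices in successive parts of the branch are independent.

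Suppose $\xi>1/2$, and consider a candidate through $g$. There are $4b$ routes through $D$, each longer than $g$ by 2. The conditional score of $g$ is therefore
$$\frac1{1+4b\xi^2}<\frac1b.$$
The candidate's wall edge in $X_1$ has conditional score at least $1/b$. So $g$ is never selected, and fact 1 applies.

Suppose instead $\xi\le1/2$. Assume inductively that no edge between $y$ and $t$ has been evaluated. A candidate in branch I then uses the five-edge route and the shortest remaining wall edge of $Y$. The edges of that route have conditional score $1/(1+\xi)$. The wall edge has conditional score at least
$$\Big(\sum_{j\ge0}\xi^{2j}\Big)^{-1}=1-\xi^2.$$
This is larger, since $(1-\xi^2)(1+\xi)=1+\xi(1-\xi-\xi^2)>1$. The selected edge thus lies in $Y$. This continues the induction, and fact 2 applies.

*WeightSamp.* We use the same induction. With probability at least $\pi^4$, the drawn weights leave $f$ and the candidate's three edges in $Y$ unblocked. The shortest drawn path then lies in branch I and uses the candidate's wall edge. An edge of the five-edge route lies on a finite drawn path with probability at most $\pi^5<\pi^4$. Discarding draws with no finite path rescales all scores equally. Again the selected edge lies in $Y$, and fact 2 applies. ∎

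### Shortest Paths under Increasing Weights

Let $w_1\le\dots\le w_k$ be nonnegative weight functions on a simple directed graph, and let $P_i$ be a finite shortest path under $w_i$. The *time* of an edge of $\bigcup_iP_i$ is the least $i$ for which it lies on $P_i$. Let $d_i$ denote distance under $w_i$, so that $d_1\le\dots\le d_k$.

For $\delta>0$, a *$\delta$-group* is a set of edges with a common time $i$ such that

- they all lie on one subpath of $P_i$ of $w_i$-length at most $\delta$, and
- each of them, say $(u,v)$, satisfies $d_i(v,u)>5\delta$.

**Lemma 1.** *Suppose $F$ is a disjoint union of at most $q$ $\delta$-groups, and all endpoints of its edges lie in a set $U$. Then $|F|\le|U|(1+2\sqrt q)$.*

**Proof.** Let $\tau(y,z)$ be the largest $i$ with $d_i(y,z)\le2\delta$, or 0 if there is none. By monotonicity, $d_i(y,z)\le2\delta$ exactly when $i\le\tau(y,z)$.

Take each unordered pair of distinct edges of $F$ with a common tail. Name them $(u,v)$ and $(u,x)$ so that $\tau(v,x)\le\tau(x,v)$. Charge the pair to $(\Gamma,x)$, where $\Gamma$ is the group containing $(u,v)$. Distinct charges to $(\Gamma,x)$ come from distinct edges of $\Gamma$. We claim that there are at most two.

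Let $\Gamma$ have time $i$. Suppose that $(u,v)$ and $(u',v')$ both give charges to $(\Gamma,x)$, and that they occur on $P_i$ in this order. Let $j$ be the time of the edge $(u',x)\in F$, and put $m=\min(i,j)$. Then $d_m(v,u')\le\delta$ and $w_m(u',x)\le\delta$, so $d_m(v,x)\le2\delta$.

It follows that $m\le\tau(v,x)\le\tau(x,v)$. Hence $d_m(x,v)\le2\delta$, and so $d_m(x,u')\le3\delta$. But $(u',x)$ belongs to a group, so $d_j(x,u')>5\delta$. Therefore $m\ne j$, which means $m=i$. We have shown that
$$d_i(v,x)\le2\delta\qquad\text{and}\qquad d_i(x,u')\le3\delta.\tag{2}$$

Now suppose that three edges $(u_1,v_1)$, $(u_2,v_2)$, $(u_3,v_3)$, in this order, give charges to $(\Gamma,x)$. Applying (2) to the first two gives $d_i(x,u_2)\le3\delta$. Applying it to the last two gives $d_i(v_2,x)\le2\delta$. Then $d_i(v_2,u_2)\le5\delta$, contrary to the definition of a group. This proves the claim.

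Writing $\deg(u)$ for the out-degree in $F$, we obtain
$$\sum_{u\in U}\binom{\deg(u)}2\le2q|U|.$$
By convexity, the mean out-degree $\Delta=|F|/|U|$ satisfies $\Delta(\Delta-1)\le4q$. Hence $\Delta\le1+2\sqrt q$. ∎

**Proof of Theorem 4.** Let $r_i(u,v)=d_i(u,v)+d_i(v,u)$ be the round-trip distance. It is symmetric, satisfies the triangle inequality, and is nondecreasing in $i$. Let $B_i(u,R)=\{z:r_i(u,z)\le R\}$. The *scale* of an edge $(u,v)$ of time $i$ is $r_i(u,v)$.

An edge $(u,v)$ of time $i$ and infinite scale has $d_i(v,u)=\infty$. For $\delta=nW$, the edges of infinite scale with a given time therefore form a $\delta$-group. By Lemma 1, there are at most $3n\sqrt k$ such edges in total.

All finite scales lie in $[2,2nW)$. They fall into at most $\log_2(2nW)$ intervals $[\lambda,2\lambda)$ with $\lambda$ a power of two. Fix one interval, and let $F_\lambda$ be the set of edges whose scale lies in it. Put $h=\lceil\log_2n\rceil$ and $H_n=\sum_{j=1}^n1/j$. It suffices to prove that
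$$|F_\lambda|\le85\,nH_n\sqrt{hk}.\tag{3}$$

Choose a uniformly random ranking of $V$. Independently, choose $j$ uniformly from $\{1,\dots,h\}$, and set $R=(4j-2)\lambda$. The same ranking and radius are used at all times. The *center* $c_i(u)$ is the first-ranked vertex of $B_i(u,R)$. An edge $(u,v)\in F_\lambda$ of time $i$ is *kept* if $c_i(u)=c_i(v)$, and this vertex is then called the center of the edge. Finally, let
$$U_z=\{u:\ c_i(u)=z\text{ for some }i\}.$$

*Step 1: Each edge is kept with probability at least $1/2$.* Let $(u,v)\in F_\lambda$ have time $i$. Since $r_i(u,v)<2\lambda$, both $B_i(u,R)$ and $B_i(v,R)$ contain $B_i(u,4(j-1)\lambda)$ and are contained in $B_i(u,4j\lambda)$. The edge is therefore kept whenever the first-ranked vertex of the largest of these balls lies in the smallest. By the inequality of arithmetic and geometric means, this has probability
$$\frac1h\sum_{j=1}^h\frac{|B_i(u,4(j-1)\lambda)|}{|B_i(u,4j\lambda)|}\ \ge\ \left(\frac{|B_i(u,0)|}{|B_i(u,4h\lambda)|}\right)^{1/h}\ \ge\ n^{-1/h}\ \ge\ \frac12.$$

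*Step 2: $\mathbb E\sum_z|U_z|\le nH_n$.* Fix $u$ and $R$. The balls $B_i(u,R)$ shrink as $i$ grows, so $V$ can be listed, independently of the ranking, so that each ball is a prefix. Every center of $u$ is then ranked ahead of all vertices listed before it. The $m$th listed vertex has this property with probability $1/m$. So $u$ has at most $H_n$ distinct centers in expectation. Summing over $u$ gives the bound.

*Step 3: At most $4|U_z|\sqrt{112hk}$ kept edges have center $z$.* These edges have both endpoints in $U_z$. Consider those of time $i$, and let $y$ and $y'$ be the first and last of their endpoints along $P_i$. Since $P_i$ is a shortest path, the subpath from $y$ to $y'$ has length
$$d_i(y,y')\le d_i(y,z)+d_i(z,y')\le2R<8h\lambda.$$

Put $\delta=\lambda/7$, and divide $[0,8h\lambda)$ into $112h$ half-open bins of length $\delta/2$. Assign each of these edges to a bin according to the distance from $y$ to its tail. Over all times, there are at most $q=112hk$ bins.

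Call an edge of time $i$ *long* if its $w_i$-weight exceeds $\delta/2$, and *short* otherwise. A bin holds at most one long edge. Since the graph is simple, the number of long edges with center $z$ is at most $\min(q,|U_z|^2)\le|U_z|\sqrt q$.

The short edges in one bin lie on a subpath of length at most $\delta$. Each of them, say $(u,v)$, satisfies
$$d_i(v,u)=r_i(u,v)-d_i(u,v)\ge7\delta-\delta/2>5\delta.$$
They therefore form a $\delta$-group. By Lemma 1, at most $|U_z|(1+2\sqrt q)$ short edges have center $z$. Together with the long edges, this is at most $4|U_z|\sqrt q$, as claimed.

Summing Step 3 over $z$ and taking expectations, Steps 1 and 2 give
$$|F_\lambda|/2\le4nH_n\sqrt{112hk}.$$
This implies (3). ∎

### The Commit Selector

**Lemma 2.** *Let $C$ be a certificate. Each time Commit marks a path, it marks a new edge of $C$. Hence it marks at most $|C|$ paths.*

**Proof.** Let $P$ be a candidate on which the selector is called. It has finite lazy length and is not fully evaluated. We first show that $P$ has an unevaluated edge in $C$.

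Suppose not. Then $w_C\le w_{\rm lazy}$ on $P$, so $\mathrm{len}(P,w_C)$ is finite. A shortest path $P'$ under $w_C$ is thus finite, and so it lies in $C$. Therefore
$$\mathrm{len}(P,w_C)\le\mathrm{len}(P,w_{\rm lazy})\le\mathrm{len}(P',w_{\rm lazy})\le\mathrm{len}(P',w)=\mathrm{len}(P',w_C).$$
So $P$ is also shortest under $w_C$, and $P\subseteq C$. Then $P$ is fully evaluated, a contradiction.

Commit marks $P$ only when all of its unevaluated edges are unmarked. One of these edges lies in $C$. ∎

**Proof of Theorem 3.** By Lemma 2, Commit marks at most $k$ paths $P_1,P_2,\dots$, and it evaluates only edges of these paths. We may assume $k\ge1$. Let $w_i$ be the lazy weight function at the moment $P_i$ is marked. Then $P_i$ is a finite shortest path under $w_i$, and admissibility gives $w_1\le w_2\le\cdots$. Part (c) now follows from Theorem 4.

For part (a), every edge $(u,v)$ has $d_i(v,u)=\infty$. For large enough $\delta$, the edges of each time form a $\delta$-group. Lemma 1 gives at most $n(1+2\sqrt k)\le3n\sqrt k$ edges.

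For part (b), define the time of a marked edge as before. An edge of time $j$ is unevaluated until $P_j$ has been marked, so its $w_i$-weight equals its estimate for all $i\le j$. Divide the marked edges into at most $\log_2(2W)$ classes, each with estimates in an interval $[\lambda,2\lambda)$. Fix one class $F$.

Take each unordered pair of distinct edges of $F$ with a common endpoint. Name them $uv$ and $ux$ so that the time $i$ of $uv$ is at most the time of $ux$. Charge the pair to $(i,x)$. Note that $w_i(uv)\ge\lambda$ and $w_i(ux)<2\lambda$.

Fix $(i,x)$. Any two vertices $u$ that occur in charges to $(i,x)$ are at $w_i$-distance less than $4\lambda$, by way of $x$. They therefore all lie on a subpath of $P_i$ of length less than $4\lambda$. A charge is determined by the vertex $u$ and the edge $uv$ of $P_i$. The subpath contains at most three edges of weight at least $\lambda$, and each accounts for at most two charges. The two edges adjoining the subpath account for at most one each. So $(i,x)$ receives at most eight charges.

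By convexity, the mean degree $\Delta=2|F|/n$ satisfies $\Delta(\Delta-1)\le16k$. Hence $|F|\le n(1+4\sqrt k)/2\le3n\sqrt k$. Summing over the classes proves (b).

On the instance of Theorem 2, apply Lemma 2 with $C=\{f,f',g,e_0\}$. Commit marks at most two paths in branch I, one path through $g$, and the direct edge. These have at most $8+8+11+1=28$ edges. ∎

**Proof of Theorem 5.** A smallest certificate contains a finite $s$–$t$ path, and this path has true length at most $2k$. Every candidate therefore has lazy length at most $2k$, and so has at most $2k$ edges. By Lemma 2, Commit makes at most $2k^2$ evaluations. By Theorem 3(b), it also makes at most $3n\sqrt k$. The ratio to $k$ is thus at most
$$\min\big(2k,\ 3n/\sqrt k\big)\le(2k)^{1/3}\big(3n/\sqrt k\big)^{2/3}\le3n^{2/3}.$$

For the lower bound, let $n\ge7$. Use the undirected construction of Theorem 1 with $a=\lfloor(n/7)^{1/3}\rfloor$ and $L=a^2$, and replace the bypass edge by a path of $3L+1$ unit edges. The graph has $2a^3+4a^2+1\le n$ vertices, and all of the instances $w^{(0)}$ and $w^{(j)}$ belong to the stated class. The proof of (1) is unchanged, so some instance $w^{(j)}$ with $j\ge1$ requires at least $a^4/100$ expected evaluations. Its certificate size is at most $a^2+3L+1\le5a^2$. The ratio is therefore at least $a^2/500=\Omega(n^{2/3})$. ∎
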